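# A Short Proof of the Abstraction Error Bound for Populations of Thermostatically Controlled Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of a bound of Esmaeil Zadeh Soudjani and Abate on the error in expected power consumption made when a homogeneous population of Thermostatically Controlled Loads (TCL) is replaced by finite Markov chains. The setting is the one used in their proof: Gaussian noise, a finite horizon, a positive truncation parameter, initial temperatures in the bounded bins, bins aligned with the switching rule, and outer bins that absorb the temperature but let the mode switch. The proof has two steps. First, the modes of the Markov chain are generated exactly by the original TCL, once its noise is shifted or clipped. Second, these modifications are undone one time step at a time. No value functions are needed, and the resulting constants are smaller.

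**Key words.** Thermostatically controlled loads, Markov chains, Formal abstractions, Total variation distance

## 1. Introduction

Large populations of Thermostatically Controlled Loads (TCL) can help to balance a power grid, provided that their total consumption is predicted by a manageable model. The work in [9] derives an aggregate model from the stochastic dynamics of the single loads, and [4] employs aggregate models to follow wind generation. The contribution in [7] divides the temperature range into bins and tracks the fraction of loads in each. Building on the abstraction technique of [1], Esmaeil Zadeh Soudjani and Abate [5] construct a bin model with a guarantee: their main result [5, Theorem 2.11] bounds the error in the expected total power over a finite horizon.

The proof in [5] is considerably longer than its statement suggests. It expresses the expected mode through value functions, and studies these in four preparatory theorems and a lemma. General comparison results are also available: [2, 10] bound the distance between two processes by the distances between their transition kernels, and [3] obtains a similar bound from an approximate bisimulation. A direct comparison of kernels, however, fails on the two unbounded bins. The chain never leaves them, whereas a load can do so in one step with probability above $1/2$, however fine the partition. The truncation procedure of [6] assumes Lipschitz densities and concerns a different chain. We know of no proof of the bound other than the one by value functions.

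This article compares noise sequences instead of states. Rounding a temperature to the representative point of its bin amounts to *shifting* the noise. For the mode of the load, absorption in an unbounded bin amounts to *clipping* the noise. The abstraction is thus the original load driven by a slightly different noise, and one telescoping sum bounds both errors.

The tools are known. Replacing random variables one at a time goes back to Lindeberg [8], and the resulting sum of total variation distances is the one in [2, 10]. Noise shifts are used to compensate abstraction errors of linear systems in [12]. The estimate for two shifted Gaussians, the observation that a load far from the dead-band keeps its mode, and the constant $\gamma$ below all come from [5]. The contribution here is the exact representation of the abstraction, absorbing bins included, by a single modified noise.

Section 2 recalls the abstraction and states the representation and the error bounds. Section 3 deduces the bound of [5] for clustered heterogeneous populations, and Section 4 compares the two proofs. All proofs are in the Appendix, where Section 6.1 contains the entire proof of the main result.

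## 2. Abstraction Error for a Homogeneous Population of TCL

### 2.1. The Model of a Single TCL and Its Finite Abstraction

A cooling TCL has a temperature $\theta(t)\in\mathbb R$ and a mode $m(t)\in\{0,1\}$ (OFF, ON), which obey

$$
\theta(t+1)=a\,\theta(t)+(1-a)\big(\theta_a-m(t)RP_{rate}\big)+w(t),\qquad m(t+1)=f(m(t),\theta(t)). \tag{2.1}
$$

Here $a\in(0,1)$, $\theta_a$ is the ambient temperature, $R>0$ is the thermal resistance, and $P_{rate}>0$ is the rate of energy transfer. The variables $w(t)$ are independent with law $\mathcal N(0,\sigma^2)$, $\sigma>0$. For a set-point $\theta_s$ and a dead-band width $\delta>0$, put $\theta_\pm=\theta_s\pm\delta/2$ and

$$
f(m,\theta)=\begin{cases}0,&\theta<\theta_-,\\ m,&\theta_-\le\theta<\theta_+,\\ 1,&\theta\ge\theta_+.\end{cases}
$$

Choose positive integers $\mathsf l<\mathsf m$, and set $\upsilon=\delta/(2\mathsf l)$ and $\mathcal L=2\mathsf m\upsilon>\delta$. Divide

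$$
I=[\theta_s-\mathcal L/2,\ \theta_s+\mathcal L/2]
$$

into $2\mathsf m$ *bounded bins* of length $\upsilon$. Each contains its left end-point, and the last also contains its right one. The two components of $\mathbb R\setminus I$ are the *outer bins*. Notice that $f(m,\cdot)$ is constant on every bin. Fix an arbitrary representative point in each bounded bin, and for $\theta\in I$ let $\xi(\theta)$ be the representative point of its bin. Then $|\xi(\theta)-\theta|\le\upsilon$.

The abstraction is a Markov chain $\mathcal M$ on pairs (mode, bin), started from the mode and the bin of the TCL. From the state $(m,\Theta)$ it moves as follows.

- The new mode is the value of $f(m,\cdot)$ on $\Theta$.
- If $\Theta$ is bounded, with representative point $\bar\theta$, the new bin is the one containing $a\bar\theta+(1-a)(\theta_a-mRP_{rate})+w$, for a fresh $w\sim\mathcal N(0,\sigma^2)$.
- If $\Theta$ is an outer bin, the bin does not change.

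We denote the mode of $\mathcal M$ by $\bar m(t)$. Remark 1 below discusses the conventions on end-points and outer bins.

For a horizon $N\ge1$ we use the constants of [5],

$$
\lambda=RP_{rate}+|2(\theta_s-\theta_a)+RP_{rate}|,\qquad
\gamma=\frac{1-a}{2\sigma}\left[\frac{a^N\mathcal L+\delta}{1-a^N}-\lambda\right], \tag{2.2}
$$

and we call $\gamma$ the truncation parameter. We further write

$$
\rho=\frac{a\upsilon}{\sigma\sqrt{2\pi}},\qquad q=\mathsf P\big(w(0)>\gamma\sigma\big).
$$

### 2.2. Representation of the Abstraction as a TCL with Modified Noise

Let $(\tilde m,\tilde\theta)$ solve (2.1) from the same initial state, with $w(t)$ replaced by

$$
\tilde w(t)=\begin{cases}
w(t)+a\big(\xi(\tilde\theta(t))-\tilde\theta(t)\big),& t<\tau,\\
\max\{w(t),-\gamma\sigma\},& t\ge\tau\ \text{ and }\ \tilde\theta(\tau)>\theta_s,\\
\min\{w(t),\gamma\sigma\},& t\ge\tau\ \text{ and }\ \tilde\theta(\tau)<\theta_s,
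\end{cases} \tag{2.3}
$$

where $\tau\le\infty$ is the first time at which $\tilde\theta\notin I$. The definition is recursive: $w(0),\dots,w(t-1)$ determine which line applies at time $t$, as well as the size of the shift. Before the exit from $I$, the shift imitates the rounding. After the exit, the clipping limits how far the noise can push the temperature back.

**Theorem 2.1.** *For every initial state in $\{0,1\}\times I$, the sequences $(\tilde m(1),\dots,\tilde m(N))$ and $(\bar m(1),\dots,\bar m(N))$ have the same distribution.*

### 2.3. Quantification of the Abstraction Error

A shift in (2.3) changes the distribution of one noise variable by at most $\rho$, and a clipping by at most $q$. Adding these contributions leads to the next statement.

**Theorem 2.2.** *Let $N\ge2$. For every initial state in $\{0,1\}\times I$ and every $S\subset\{0,1\}^N$,*

$$
\Big|\mathsf P\big((m(1),\dots,m(N))\in S\big)-\mathsf P\big((\bar m(1),\dots,\bar m(N))\in S\big)\Big|\le\rho+(N-2)\max\{\rho,q\}. \tag{2.4}
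$$

Consider now $n_p$ loads with the same parameters and with initial states $\mathbf s_0$, each consuming the power $P_{rate,ON}>0$ when ON. The aggregated model of [5] is the vector $\mathbf X(t)$ of the fractions of the $n_p$ corresponding chains in each state, with initial value $\mathbf X_0$. Its output counts the chains that are ON. The actual and the abstract consumption are therefore

$$
y(t)=P_{rate,ON}\sum_{j=1}^{n_p}m_j(t),\qquad y_{abs}(t)=P_{rate,ON}\sum_{j=1}^{n_p}\bar m_j(t). \tag{2.5}
$$

Summing over the population gives the main result.

**Theorem 2.3** ([5, Theorem 2.11]). *Let $N\ge1$ and $\mathbf s_0\in(\{0,1\}\times I)^{n_p}$. If $N\ge3$, suppose that $\gamma>0$ and put $\epsilon=e^{-\gamma^2/2}/(\gamma\sqrt{2\pi})$. Then*

$$
\big|\mathbb E[y(N)\mid\mathbf s_0]-\mathbb E[y_{abs}(N)\mid\mathbf X_0]\big|\le n_pP_{rate,ON}E_N,\qquad
E_N=(N-1)\left[\frac{N-2}{2}\,\epsilon+\frac{2a}{\sigma\sqrt{2\pi}}\,\upsilon\right], \tag{2.6}
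$$

*where the term in $\epsilon$ is absent for $N\le2$. For $N\ge2$, the quantity $E_N$ can be replaced by the smaller quantity $(N-2)\epsilon+(N-1)\rho$.*

**Remark 1.** Four conventions that are implicit in the error analysis of [5] have been made explicit here. Under the alternative readings, (2.6) is false.

1. *Outer bins absorb the temperature, but the mode still switches.* This agrees with the block structure in [5, (2.5)] and with the proof of [5, Theorem 2.10]. Suppose the mode were frozen too. Take $N=2$, start at $(0,\theta_s)$, and let $\upsilon\to0$ with $\mathcal L$ fixed. Then $E_2\to0$, while the error in the expected mode tends to $\mathsf P(\theta(1)>\theta_s+\mathcal L/2)>0$.
2. *The upper end-point of $I$ lies in a bounded bin*, as in the proof of [5, Theorem 2.10]. Otherwise a load started there would have error $\mathsf P(\theta(1)<\theta_-)>0$ at $N=2$, for every $\upsilon$.
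3. *The tie at $\theta_+$ is resolved in agreement with the bins*, as in [5, (2.13)]. Otherwise two loads with the same abstract state could have different modes at time $1$, although $E_1=0$. Our proofs apply unchanged to the rule $f(0,\theta_+)=0$ of [5, (2.2)], if $\theta_+$ is assigned to the bin on its left.
4. *The parameter $\gamma$ is positive when $N\ge3$.* For $\gamma=0$ the constant $\epsilon$ is undefined, and for $\gamma<0$ and small $\upsilon$ the bound is negative.

### 2.4. A Further Improvement of the Partitioning Error

The representation also allows us to treat all the shifts at once. The partitioning error then grows as the square root of the horizon. This refinement is not used for Theorem 2.3.

**Theorem 2.4.** *Under the hypotheses of Theorem 2.2, the right-hand side of (2.4) can be replaced by*

$$
\frac{a\upsilon}{2\sigma}\sqrt{N-1}+(N-2)q.
$$

## 3. Abstraction Error for a Clustered Heterogeneous Population of TCL

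Let load $j$ have its own parameter vector $\alpha_j$. Use the same $\mathsf l,\mathsf m$ for all parameter values, so that the states of all chains are numbered alike, and let $P_\alpha$ be the transition matrix for the value $\alpha$. Clustering replaces $\alpha_j$ by a representative value $\alpha_j'$ in the transition matrix and in the output, and keeps the index of the initial state. With clusters of diameter $\upsilon_a$ and a Lipschitz constant $h_a$ for $\alpha\mapsto P_\alpha$, the assumptions of [5, Section 3.2] give

$$
\|P_{\alpha_j}-P_{\alpha_j'}\|_\infty\le h_a\upsilon_a,\qquad |P_{rate,ON}(\alpha_j)-P_{rate,ON}(\alpha_j')|\le\upsilon_a, \tag{3.1}
$$

where $\|\cdot\|_\infty$ is the maximal absolute row sum. The clustering bound of [5] follows from Theorem 2.3 by the perturbation argument given there.

**Theorem 3.1.** *Suppose that (3.1) holds, and that each load satisfies the hypotheses of Theorem 2.3 with its own parameters. Put $\bar P_{rate,ON}=\frac1{n_p}\sum_jP_{rate,ON}(\alpha_j')$. Then the output of the clustered model satisfies*

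$$
\big|\mathbb E[y(N)]-\mathbb E[y_{abs}(N)]\big|\le n_p\max_j\big\{P_{rate,ON}(\alpha_j)E_N(\alpha_j)\big\}+n_p\big[\bar P_{rate,ON}(N-1)h_a+1\big]\upsilon_a.
$$

## 4. Comparison with the Proof by Value Functions

Table 4.1 lists what each proof of Theorem 2.3 requires. The numbering and the comparison refer to the arXiv text of [5].

*Table 4.1. The two proofs of the error bound.*

| Task | Proof in [5] | Present proof |
|---|---|---|
| Rounding | Piecewise Lipschitz continuity of the value functions (Theorem 2.7) | Shift of one Gaussian variable, (6.2) |
| Outer bins | Induction for an auxiliary safety problem (Lemma 7.2); four limiting cases with four threshold sequences (Theorem 2.8); solution of the threshold recursions (Theorem 2.9) | One deterministic inequality, (6.1) |
| Accumulation in time | Backward error recursion, with integrals split over three regions (Theorem 2.10) | Sum of the one-step bounds (6.3) |

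The main saving is in the second row. Since the noise is clipped, the behavior after the exit is checked along a single trajectory, for both modes and both directions together. The inclusion $[\theta_-,\theta_+]\subset[\theta_a-RP_{rate},\theta_a]$, which the proof of [5, Theorem 2.9] uses, is not needed.

A coefficient of $\epsilon$ that is linear in $N$ is already implicit in the local error recursion stated without proof in [5, Remark 2]. For initial states in the bounded bins, the sum of the inequalities (6.3) is the solution of that recursion, with $\rho$ and $q$ in place of $2\rho$ and $\epsilon$.

## 5. Conclusions and Future Work

Over a finite horizon, the modes of the Markov chain abstraction are those of the original TCL under a shifted or clipped noise. The error bound of [5] follows by undoing these modifications one at a time.

One limitation of [5] remains. When $\lambda>\delta$, the condition $\gamma>0$ forces $\mathcal L$ to grow at least in proportion to $a^{-N}$. Bounds that are uniform in time would require a different treatment of the outer bins.

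## References

[1] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini, *Approximate model checking of stochastic hybrid systems*, European Journal of Control, 16 (2010), pp. 624–641.

[2] A. Abate, F. Redig, and I. Tkachev, *On the effect of perturbation of conditional probabilities in total variation*, Statistics & Probability Letters, 88 (2014), pp. 1–8. arXiv:1311.3066.

[3] G. Bian and A. Abate, *On the relationship between bisimulation and trace equivalence in an approximate probabilistic context*, in Foundations of Software Science and Computation Structures, 2017. arXiv:1701.04547.

[4] D. S. Callaway, *Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy*, Energy Conversion and Management, 50 (2009), pp. 1389–1400.

[5] S. Esmaeil Zadeh Soudjani and A. Abate, *Aggregation and control of populations of thermostatically controlled loads by formal abstractions*, arXiv:1307.6716, 2013. Journal version: IEEE Transactions on Control Systems Technology, 23 (2015), pp. 975–990.

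[6] S. Esmaeil Zadeh Soudjani and A. Abate, *Quantitative approximation of the probability distribution of a Markov process by formal abstractions*, Logical Methods in Computer Science, 11 (2015). arXiv:1504.00039.

[7] S. Koch, J. L. Mathieu, and D. S. Callaway, *Modeling and control of aggregated heterogeneous thermostatically controlled loads for ancillary services*, in Proceedings of the 17th Power Systems Computation Conference, 2011.

[8] J. W. Lindeberg, *Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung*, Mathematische Zeitschrift, 15 (1922), pp. 211–225.

[9] R. Malhamé and C.-Y. Chong, *Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system*, IEEE Transactions on Automatic Control, 30 (1985), pp. 854–860.

[10] I. Tkachev and A. Abate, *Formula-free finite abstractions for linear temporal verification of stochastic hybrid systems*, in Hybrid Systems: Computation and Control, 2013, pp. 283–292.

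[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[12] B. C. van Huijgevoort and S. Haesaert, *Similarity quantification for linear stochastic systems: A coupling compensator approach*, Automatica, 144 (2022), 110476.

## 6. Appendix

### 6.1. Proof of the Main Result

*Proof of Theorem 2.1.* For $t<\tau$, the shift in (2.3) replaces $a\tilde\theta(t)$ by $a\xi(\tilde\theta(t))$ in (2.1). Hence, up to and including time $\tau$, the mode and the bin of the modified TCL move as $\mathcal M$ does. At all later times $\mathcal M$ is ON if the exit was upward, and OFF if it was downward. It remains to check that $\tilde m$ does the same up to time $N$, when $\tau<N$.

Put $x(t)=\tilde\theta(t)-\theta_s$ for an upward exit and $x(t)=\theta_s-\tilde\theta(t)$ for a downward one, so that $x(\tau)>\mathcal L/2$. For both modes,

$$
|\theta_a-\theta_s-mRP_{rate}|\le|\theta_a-\theta_s-RP_{rate}/2|+RP_{rate}/2=\lambda/2 .
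$$

For $t\ge\tau$, the clipping and (2.2) therefore give

$$
x(t+1)\ge a\,x(t)-(1-a)\frac\lambda2-\gamma\sigma=a\,x(t)-(1-a)c,\qquad c=\frac{a^N\mathcal L+\delta}{2(1-a^N)}>0 .
$$

In other words, $x(t+1)+c\ge a\,(x(t)+c)$. Thus, for $\tau\le t\le N$,

$$
x(t)\ge a^{t-\tau}\big(x(\tau)+c\big)-c>a^N\Big(\frac{\mathcal L}2+c\Big)-c=-\frac\delta2 . \tag{6.1}
$$

After an upward exit, $\tilde\theta(\tau)>\theta_+$ gives $\tilde m(\tau+1)=1$, and (6.1) reads $\tilde\theta(t)>\theta_-$, so the load stays ON. After a downward exit, $\tilde\theta(\tau)<\theta_-$ gives $\tilde m(\tau+1)=0$, and (6.1) reads $\tilde\theta(t)<\theta_+$, so the load stays OFF. ∎

*Proof of Theorem 2.2.* Let $w\sim\mathcal N(0,\sigma^2)$, let $B\subset\mathbb R$ be a Borel set, and let $|u|\le a\upsilon$. Then

$$
|\mathsf P(w+u\in B)-\mathsf P(w\in B)|\le\mathsf P(|w|\le|u|/2)\le\rho . \tag{6.2}
$$

Indeed, for $u\ne0$ the two densities cross only at $u/2$, so the difference is largest for a half-line ending there. The second inequality holds because the density of $w$ is at most $1/(\sigma\sqrt{2\pi})$. Either clipping in (2.3) alters $w$ with probability $q$, so it changes $\mathsf P(w\in B)$ by at most $q$.

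By (2.1), the modes up to time $N$ are a Borel function of the noise at times $0,\dots,N-2$. Let $A\subset\mathbb R^{N-1}$ be the set of noise sequences that produce a mode sequence in $S$, and put

$$
p_k=\mathsf P\big((\tilde w(0),\dots,\tilde w(k-1),w(k),\dots,w(N-2))\in A\big),\qquad 0\le k\le N-1 .
$$

By Theorem 2.1, the left-hand side of (2.4) equals $|p_0-p_{N-1}|$.

To compare $p_k$ with $p_{k+1}$, condition on all $w(t)$ with $t\ne k$. This fixes every entry of the two sequences except the one at time $k$. It also fixes the shift or clipping applied at that time, while $w(k)$ keeps the law $\mathcal N(0,\sigma^2)$. The two events become $\{w(k)\in B\}$ and $\{\tilde w(k)\in B\}$ for one and the same section $B$ of $A$. The estimates above then yield

$$
|p_{k+1}-p_k|\le\rho\,\mathsf P(\tau>k)+q\,\mathsf P(\tau\le k). \tag{6.3}
$$

The right-hand side is at most $\max\{\rho,q\}$, and it equals $\rho$ for $k=0$ because $\tau\ge1$. Summing over $k=0,\dots,N-2$ gives (2.4). ∎

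*Proof of Theorem 2.3.* For $N=1$ the error is zero, since $f(m,\cdot)$ is constant on each bin. For $N\ge2$, apply Theorem 2.2 to each load and to the event that it is ON at time $N$. By (2.5), the error is at most $n_pP_{rate,ON}[(N-2)q+(N-1)\rho]$. This settles $N=2$. For $N\ge3$ we have $N-2\le(N-1)(N-2)/2$ and, since $\gamma>0$,

$$
q=\int_\gamma^\infty\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz\le\int_\gamma^\infty\frac z\gamma\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\epsilon .
$$

Both claims follow. ∎

### 6.2. Proofs of the Further Statements

*Proof of Theorem 2.4.* We use Pinsker's inequality [11, Lemma 2.5]: probability measures $\mu\ll\nu$ satisfy $|\mu(A)-\nu(A)|\le\sqrt{D/2}$ for every event $A$, where $D=\int\log(d\mu/d\nu)\,d\mu$.

Let $\hat w(t)$ equal $\tilde w(t)$ for $t<\tau$ and $w(t)$ for $t\ge\tau$. No clipping occurs at time $0$, so $\hat w$ and $\tilde w$ differ on $\{0,\dots,N-2\}$ with probability at most $(N-2)q$.

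Write $\hat w(t)=w(t)+u_t$, where $|u_t|\le a\upsilon$. The values $\hat w(0),\dots,\hat w(t-1)$ determine $\tilde\theta$ up to time $\min\{t,\tau\}$, and hence determine $u_t$. They are independent of $w(t)$, so conditionally on them $\hat w(t)\sim\mathcal N(u_t,\sigma^2)$. For the laws $\mu$ of $\hat w$ and $\nu$ of $w$ on $\mathbb R^{N-1}$, it follows that

$$
D=\sum_{t=0}^{N-2}\frac{\mathbb E[\hat w(t)^2-w(t)^2]}{2\sigma^2}=\sum_{t=0}^{N-2}\frac{\mathbb E[u_t^2]}{2\sigma^2}\le\frac{(N-1)a^2\upsilon^2}{2\sigma^2}.
$$

Apply Pinsker's inequality to the set $A$ from the proof of Theorem 2.2, add $(N-2)q$, and use Theorem 2.1. ∎

*Proof of Theorem 3.1.* Let $g$ be the vector of the values of $f$ on the states of the chain. It has entries in $\{0,1\}$ and depends only on $\mathsf l,\mathsf m$. With parameter $\alpha$, the probability $r_j(\alpha)$ that chain $j$ is ON at time $N$ is the entry of $P_\alpha^{N-1}g$ at its initial state.

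Stochastic matrices have norm one. Replacing the $N-1$ factors one at a time and using (3.1), we obtain $|r_j(\alpha_j)-r_j(\alpha_j')|\le(N-1)h_a\upsilon_a$. Since $0\le r_j\le1$,

$$
\big|P_{rate,ON}(\alpha_j)r_j(\alpha_j)-P_{rate,ON}(\alpha_j')r_j(\alpha_j')\big|\le\upsilon_a+P_{rate,ON}(\alpha_j')(N-1)h_a\upsilon_a .
$$

By Theorem 2.3 with $n_p=1$, the expected consumption of load $j$ differs from $P_{rate,ON}(\alpha_j)r_j(\alpha_j)$ by at most $P_{rate,ON}(\alpha_j)E_N(\alpha_j)$. Adding the two bounds and summing over $j$ proves the statement. ∎
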